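# Random Coding Is Optimal at Every Rate for Classical-Quantum Channels Known up to Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal codes for classical-quantum channels attain the random-coding exponent built from the sandwiched Rényi divergence. This exponent is known to be optimal for unitary-invariant decoders above a critical rate. We prove that it is optimal at every positive rate, and among all decoders, when the exponent must be guaranteed on all channels statistically equivalent to the given one. The result covers every memoryless channel with a finite input alphabet and a separable output space. For each rate and input composition, one code attains the exponent on all these channels. Unitary invariance alone does not force this conclusion, since an invariant decoder for the six-state qubit channel does strictly better at low rates. It does force it, in the limit, when a finite-dimensional output arrives together with many copies of a generic noise state. We also prove a one-shot version for finite families of equivalent channels, allowing memory and entangled inputs. In output dimension $d$, it is tight up to a power of $\log d$ for families of size $O(\log d)$ and at least $4\log_2 d+12$ messages.

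***Introduction.***—The reliability function of a channel is the best exponential rate at which the decoding error can decay at a given transmission rate. For classical channels, the random-coding and sphere-packing bounds determine it above a critical rate [2, 3]. The same is true for classical-quantum channels, with the Petz Rényi divergence in place of the classical one [4, 5]. At low rates, removing close pairs of codewords improves on random coding [2, 6]. The optimum then depends on difficult packing problems, and no general formula is known.

A universal code is chosen without knowledge of the channel. Classical universal codes attain the random-coding exponent [7], and their behavior under expurgation has been studied in Ref. [8]. Capacity-achieving universal codes exist for classical-quantum channels [9, 10], and recent constructions treat further quantum communication tasks [11].

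The closest work to ours is by Watanabe, Hayashi, Matsuura and Cheng [1]. In each finite output dimension, they constructed a universal code attaining the sandwiched random-coding exponent, which Beigi and Tomamichel [12] had obtained for known channels. They also proved that unitary-invariant decoders cannot do better above the critical rate. Their converse is a sphere-packing bound, so it leaves the low rates open.

In this paper we determine the universal reliability function at all rates, under one requirement. Two channels that can be converted into each other by processing their outputs carry the same information, and we ask that the exponent promised for them be the same. The channel-aware reliability function has this property, and so do the universal guarantees of Refs. [1, 7]. We show that every achievable guarantee with this property is bounded by the sandwiched random-coding exponent. The packing problems therefore disappear, and the answer is a single-letter formula at every rate.

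We then examine how much ignorance this conclusion needs. An unknown unitary on the output is not always enough, but an unknown unitary on the output and a large generic noise background is. Finally, we extend the optimality of random coding to channels with no product structure.

***Classical-quantum channel coding.***—Fix a finite alphabet $\mathcal X$ and a separable infinite-dimensional Hilbert space $\mathcal H$. A channel $W$ assigns a state $\rho_x$ on $\mathcal H$ to each $x\in\mathcal X$. Finite-dimensional channels are included by embedding. Logarithms are natural unless a base is shown.

A code sequence $\mathcal C$ of rate $R>0$ has, for each $n$, codewords $x^n(1),\dots,x^n(M_n)$ and a POVM $\{\Lambda_m\}$ on $\mathcal H^{\otimes n}$, with $n^{-1}\log M_n\to R$. There is no feedback or shared entanglement. Writing $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$, we set

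$$
P_e^n(W)=\frac1{M_n}\sum_m\operatorname{Tr}\rho_{x^n(m)}(I-\Lambda_m),\qquad 
e(\mathcal C,W)=\liminf_{n\to\infty}-\frac1n\log P_e^n(W).
$$

The sequence has *composition* $P$ if all its words of length $n$ have the same type $P_n$, and $P_n\to P$.

Let $\widetilde D_\alpha$ be the sandwiched Rényi divergence [13], and let $\widetilde I_\alpha(P;W)=\inf_\sigma\sum_xP(x)\widetilde D_\alpha(\rho_x\|\sigma)$ be its Augustin information. The sandwiched random-coding exponent is

$$
E_r(R,P,W)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}{\alpha}\big(\widetilde I_\alpha(P;W)-R\big).
$$

***Universal coding and equivalent channels.***—Write $W'\sim W$ if there are completely positive trace-preserving maps $\Phi,\Psi$ with $\rho'_x=\Phi(\rho_x)$ and $\rho_x=\Psi(\rho'_x)$ for every $x$. For example, $W$ is equivalent to its unitary rotations and to the channel $W\otimes\sigma:x\mapsto\rho_x\otimes\sigma$. For a receiver who knows the channel, each codebook has the same optimal error on equivalent channels.

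We define the universal reliability function by

$$
E_{\rm univ}(R,W)=\sup_{\mathcal C}\ \inf_{W'\sim W}e(\mathcal C,W'),
$$

where $\mathcal C$ has rate $R$. This definition allows the code to depend on the equivalence class of $W$. We will see that, apart from the choice of composition, this knowledge has no value.

***Converse at every rate.***—Our main result assumes no symmetry of the decoder and no structure of the codebook.

**Theorem 1 (Random-coding converse).** *For every code sequence $\mathcal C$ of rate $R>0$, there is a distribution $P$ such that every channel $W$ satisfies*

$$
\inf_{W'\sim W}e(\mathcal C,W')\le E_r(R,P,W).
$$

*If $\mathcal C$ has a composition, $P$ can be taken to be that composition. The infimum may be restricted to the channels $x\mapsto V(\rho_x\otimes\sigma)V^\dagger$, where $\sigma$ is a state of finite rank and $V:\mathcal H\otimes\mathcal H\to\mathcal H$ is unitary.*

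The channels in this infimum are memoryless and do not vary with $n$. The proof is in Appendix B.

The idea is to give the receiver two registers. One contains the signal, the other contains noise $\sigma^{\otimes n}$, and their order is unknown. If the noise happens to resemble the output of another codeword, the receiver cannot tell which register to believe. The probability of this event depends on the total volume occupied by the codewords' outputs, so separating the codewords does not reduce it. This resembles symmetrization for arbitrarily varying channels [14], although our noise is independent of the code.

We also give the signal unknown phases. As in Ref. [1], they make it commute with $\sigma^{\otimes n}$, which produces the sandwiched divergence. Outputs of different codewords still fail to commute. Lemma B.1 handles their joint volume by an operator inequality that applies on both sides of the critical rate.

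***Universally achievable bound.***—The converse is attained on all channels at once.

**Theorem 2 (One code for all output dimensions).** *For every $R>0$ and every $P$, there is a code sequence $\mathcal C$ of rate $R$ and composition $P$ such that $e(\mathcal C,W)\ge E_r(R,P,W)$ for every channel $W$ on $\mathcal H$.*

For a fixed finite dimension, this is Theorem 2 of Ref. [1]. Appendix C gives a direct proof, using the quotient decoder of Ref. [12] with the Schur–Weyl operators of Ref. [9]. Its explicit dependence on the dimension lets us pass to $\mathcal H$. Since $E_r$ is constant on equivalence classes (Lemma A.2), the two theorems give the following.

**Corollary 3 (Universal reliability function).** *For every channel $W$ and every $R>0$,*

$$
E_{\rm univ}(R,W)=\max_PE_r(R,P,W).
$$

*Moreover, suppose that a function $E(W)$ is constant on equivalence classes, and that one rate-$R$ code sequence has $e(\mathcal C,W)\ge E(W)$ for all $W$. Then a single $P$ satisfies $E(W)\le E_r(R,P,W)$ for all $W$.*

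In particular, the second statement applies to every universal guarantee that obeys the data-processing inequality.

***Unitary-invariant decoders and noise backgrounds.***—We now return to the model of Ref. [1]. For a finite-dimensional channel, let $E_{\rm inv}(R,P,W)$ be the supremum of $e(\mathcal C,W)$ over codes of rate $R$ and composition $P$ with unitary-invariant decoders. Such a decoder acts on the channel's own output space and commutes with every $U^{\otimes n}$.

The End Matter shows that $E_{\rm inv}$ can exceed $E_r$. Thus the converse of Ref. [1] does not extend unchanged to low rates. The excess vanishes when the signal arrives with a large noise background, and one background works for all channels.

**Theorem 4 (Generic backgrounds).** *Let $\tau$ be a finite-dimensional state whose ratios of nonzero eigenvalues generate a dense subgroup of the multiplicative group $(0,\infty)$. For every finite-dimensional channel $W$, every $P$ and every $R>0$,*

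$$
\lim_{j\to\infty}E_{\rm inv}(R,P,W\otimes\tau^{\otimes j})=E_r(R,P,W).
$$

The hypothesis holds for $\tau=\operatorname{diag}(1,2,3)/6$. It also holds for every finite-dimensional Gibbs state at a finite positive temperature with two incommensurate energy gaps. The proof is in Appendix D.

***Channels with memory.***—The same mechanism works in a single use of an arbitrary channel. Let $W$ have any input set and outputs on $\mathbb C^d$, where $d\ge2$. Define

$$
\varepsilon(M,W)=\inf\sum_xP(x)\operatorname{Tr}\rho_x(I+S_x/M)^{-1}.
$$

The infimum is over finitely supported distributions $P$ and operators $S_x>0$ with $\sum_xP(x)S_x\le I$. This is a random-coding bound in which $S_x$ is the decoding score.

**Theorem 5 (One-shot optimality of random coding).** *Let $J=\lfloor2\log_2d\rfloor+6$ and $M\ge2J$.*

1. *Any $N$ channels equivalent to $W$, with a common finite-dimensional output space, admit one $M$-message code whose error on each is at most $3N^2\varepsilon(M,W)$.*
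2. *There are at most $J$ channels on $\mathbb C^d\otimes\mathbb C^d$, all equivalent to $W$, such that every $M$-message code has error at least $2^{-14}J^{-4}\varepsilon(M,W)$ on one of them.*

Part 1 follows the classical idea of merging decoders [15]. Part 2 is a converse over all codebooks. Both are proved in Appendix E.

For $n$ uses of a finite-dimensional quantum channel, with or without memory, we may take all states on the $n$ input systems as the input set. Then $J=O(n)$, and the two bounds differ by a polynomial in $n$ for families of size $J$. In this application, equivalence refers to processing of the whole output block.

***Discussion.***—The sandwiched random-coding exponent is the exact reliability of a memoryless classical-quantum channel known up to equivalence. A receiver who knows the channel has two ways to exceed it. Knowledge of the phases gives the Petz exponent, and knowledge of the subsystem carrying the signal makes expurgation useful. Our converse removes both advantages using two registers and a torus of phases.

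We have not determined the channel-aware reliability at low rates, or $E_{\rm inv}$ in general without a background. The effects of feedback and shared entanglement also remain open.

## End Matter

We give a channel for which one qubit of independent noise changes the reliability of invariant decoders. The proof uses the notation and tools of the appendices.

**Theorem 6 (The six-state channel).** *Let $W$ output the six eigenstates of the Pauli matrices, and let $P$ be uniform. For $0<R<\log2$,*

$$
E_{\rm inv}(R,P,W\otimes I/2)=E_r(R,P,W)=\log2-R.
$$

*For all sufficiently small $R>0$, however,*

$$
E_{\rm inv}(R,P,W)\ge\log2-R+\tfrac1{126}.
$$

*Proof.* Let $\sigma$ have Bloch length $r$, and let $v$ be the Bloch vector of $\sigma^s/\operatorname{Tr}\sigma^s$. The function $F$ of Eq. (A1) is

$$
F(s,\sigma)=\log2-\log\operatorname{Tr}\sigma^s-\frac16\sum_{i=1}^3\log(1-v_i^2).
$$

For $s\le1$ we have $\operatorname{Tr}\sigma^s\le2^{1-s}$, so the minimum is $s\log2$, attained at $I/2$. Equation (D1) now gives the first claim.

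For $s=7/6$ we have $|v|\ge r$, and Jensen's inequality gives $\operatorname{Tr}\sigma^s\le((1+r^2)/2)^{1/6}$. Hence $F(7/6,\sigma)\ge\frac76\log2$ as well.

Take $n$ divisible by six. Other lengths are handled by padding with ignored symbols. Write $\lesssim$ for inequality up to a polynomial in $n$. For a word of type $P$, set

$$
A=\int U^{\otimes n}\rho_{x^n}U^{\dagger\otimes n}\,dU,\qquad w_\lambda=\operatorname{Tr}\Pi_\lambda A .
$$

The state $A$ is supported on a product of six symmetric subspaces, so its rank is at most $(n+1)^6$. Lemma A.3 with $s=7/6$ gives $w_\lambda f_\lambda^{-7/6}\lesssim2^{-7n/6}$, that is,

$$
w_\lambda^{6/7}/f_\lambda\lesssim2^{-n}.
$$

Let $A,A'$ come from independent uniform words of type $P$. Put $\delta=e^{-n/18}$ and write $\sqrt A=H+L$, where $H=\sqrt A\,\mathbf 1\{A\ge\delta\}$. Split $\sqrt{A'}$ in the same way. Since $H\le A/\sqrt\delta$,

$$
\operatorname{Tr}\sqrt A\sqrt{A'}\le\delta^{-1}\operatorname{Tr}AA'+\operatorname{Tr}L\sqrt{A'}+\operatorname{Tr}\sqrt A\,L'. \tag{1}
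$$

The operator $\mathbb E\sqrt{A'}$ is invariant under permutations and unitaries. It is therefore a scalar on each $\Pi_\lambda$, and by the rank bound this scalar is $\lesssim\sqrt{w_\lambda}/f_\lambda$. The rank bound also gives $\operatorname{Tr}\Pi_\lambda L\lesssim\min\{\delta,w_\lambda\}^{1/2}\le\delta^{1/7}w_\lambda^{5/14}$. Thus

$$
\mathbb E\operatorname{Tr}L\sqrt{A'}\lesssim\delta^{1/7}\sum_\lambda w_\lambda^{6/7}/f_\lambda\lesssim2^{-n}e^{-n/126}. \tag{2}
$$

Call two words *balanced* if each of the 36 letter pairs occurs at least $0.95n/36$ times. If $O$ is the Bloch rotation of $U$, then

$$
\prod_{x,x'}\operatorname{Tr}\rho_xU\rho_{x'}U^\dagger=2^{-36}\prod_{i,j}(1-O_{ij}^2)^2\le2^{-36}e^{-6}.
$$

Each factor on the left is at most one. A balanced pair therefore satisfies

$$
\operatorname{Tr}AA'\le e^{-0.95n(\log2+1/6)}\le2^{-n}e^{-n/9}. \tag{3}
$$

For some $c>0$ and all large $n$, a random pair is unbalanced with probability at most $e^{-cn}$. Take $R<c$ and $M=\lceil e^{nR}\rceil$. Draw $2M$ words and discard those belonging to an unbalanced pair. The expected number discarded is $o(M)$. By Eqs. (1)–(3) and Markov's inequality, we can retain $M$ words with

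$$
\frac1M\sum_{m\ne m'}\operatorname{Tr}\sqrt{A_m}\sqrt{A_{m'}}\lesssim M2^{-n}e^{-n/126}.
$$

Use the quotient decoder with $S_m=\sqrt{A_m}+\eta I$, which is unitary-invariant. Put $B_m=\sum_{m'\ne m}S_{m'}$. By Eq. (A2), the error of message $m$ is at most

$$
\operatorname{Tr}A_m\frac{B_m}{S_m}=\operatorname{Tr}A_mS_m^{-1}B_m\le\operatorname{Tr}\sqrt{A_m}\,B_m .
$$

Choosing $\eta>0$ small enough for each $n$ proves the second claim. ∎

# Appendices

## A. Preliminaries

Throughout, $k=|\mathcal X|$. We use the function $h(t)=t/(1+t)$, which is operator monotone and operator concave on $[0,\infty)$. It satisfies $h(t)\le\min\{1,t\}$, and $t\le2h(t)$ for $0\le t\le1$.

### A.1. Entropic quantities

Set $Q_0=1$ and, for $s>0$,

$$
Q_s(\rho,\sigma)=\Big(\operatorname{Tr}(\rho^{1/2}\sigma^s\rho^{1/2})^{\frac1{1+s}}\Big)^{1+s}=\big\|\sigma^{s/2}\rho^{1/2}\big\|^2_{2/(1+s)} .
$$

Then $-\log Q_s=s\widetilde D_{1/(1+s)}$. Define

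$$
F(s,\sigma)=-\sum_xP(x)\log Q_s(\rho_x,\sigma),\qquad E_0(s,P,W)=\inf_\sigma F(s,\sigma). \tag{A1}
$$

In this notation, $E_r=\sup_{0\le s\le1}(E_0-sR)$.

**Lemma A.1.** *Let $0<s\le1$.*

1. *For states, $Q_s(\rho,\sigma)\le1=Q_s(\rho,\rho)$ and $|Q_s(\rho,\sigma)^{1/2}-Q_s(\rho',\sigma)^{1/2}|\le\|\rho-\rho'\|_1^{1/2}$.*
2. *As a function of $\sigma\ge0$, $Q_s$ is monotone and homogeneous of degree $s$. In finite dimension it is concave.*
3. *If $\rho=\Pi\rho\Pi$ for a projector $\Pi$, then $Q_s(\rho,\sigma)\le Q_s(\rho,\Pi\sigma\Pi)$.*

*Proof.* Hölder's inequality gives $\|\sigma^{s/2}Y\|_{2/(1+s)}\le\|Y\|_2$. Together with the triangle inequality and the Powers–Størmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$, this proves part 1.

For part 2, the function $t^s$ is operator monotone and operator concave. The map $Y\mapsto(\operatorname{Tr}Y^\alpha)^{1/\alpha}$ is monotone and concave on positive operators for $0<\alpha\le1$.

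Part 3 follows from the operator Jensen inequality $\Pi\sigma^s\Pi\le(\Pi\sigma\Pi)^s$. ∎

Consequently, if $W$ is supported on a finite-dimensional subspace and $s\le1$, the infimum in Eq. (A1) can be restricted to positive definite states on that subspace.

Let $I_d$ project onto the first $d$ vectors of a fixed basis of $\mathcal H$. Define the truncation channel

$$
T_d(\rho)=I_d\rho I_d+\operatorname{Tr}[(I-I_d)\rho]\,|1\rangle\langle1|.
$$

Then $T_d(\rho)\to\rho$ in trace norm.

**Lemma A.2.** *The function $E_r(R,P,W)$ is jointly continuous in $P$ and $W$, with the trace norm on outputs. It is constant on equivalence classes.*

*Proof.* Replace a state $\sigma$ by $\sigma_\eta=(1-\eta)\sigma+\frac\eta k\sum_x\rho_x$. By Lemma A.1, this raises $F$ by at most $-\log(1-\eta)$ and ensures $Q_s(\rho_x,\sigma_\eta)\in[\eta/k,1]$. Evaluating the objective of a nearby pair $(P',W')$ at $\sigma_\eta$ gives

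$$
E_0(s,P',W')\le E_0(s,P,W)-\log(1-\eta)+o(1).
$$

For fixed $\eta$, the last term tends to zero with the distance between the pairs, uniformly in $s\in[0,1]$ and in the pairs. Exchanging the pairs proves continuity.

In finite dimension, $\widetilde D_\alpha$ does not increase under channels for $\alpha\ge1/2$ [16]. Hence $E_r(R,P,T_{d'}\Phi T_dW)\le E_r(R,P,T_dW)$ for every channel $\Phi$. Letting $d'\to\infty$ and then $d\to\infty$ gives $E_r(R,P,\Phi W)\le E_r(R,P,W)$. Apply this in both directions. ∎

### A.2. Schur–Weyl duality

Decompose $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$ into irreducible representations of the unitary and symmetric groups. Let $v_\lambda$ and $f_\lambda$ be their respective dimensions, and let $\Pi_\lambda$ project onto the summand. With $g=(n+d)^{d^2}$, the Weyl and Frobenius dimension formulas give the standard estimates

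$$
\sum_\lambda v_\lambda\le g,\qquad f_\lambda\ge g^{-1}e^{nH(\lambda/n)},
$$

where $H$ is the Shannon entropy. Define $\omega_n=\sum_\lambda\Pi_\lambda/f_\lambda$. Up to polynomial factors, this is the universal state of Ref. [9]. It commutes with permutations and with all tensor powers.

**Lemma A.3.** *We have $\operatorname{Tr}\omega_n\le g$, and $A\le(\operatorname{Tr}A)\,\omega_n$ for every permutation-invariant $A\ge0$. There is a probability measure $\mu$ on states such that, for every $s>0$,*

$$
\omega_n^s\le g^{1+s}\int(\sigma^s)^{\otimes n}\,d\mu(\sigma).
$$

*Proof.* The trace of $\omega_n$ is $\sum_\lambda v_\lambda$. A permutation-invariant $A$ has the form $\bigoplus_\lambda A_\lambda\otimes I$, with $f_\lambda\|A_\lambda\|\le\operatorname{Tr}A$.

Put $\sigma_\lambda=\operatorname{diag}(\lambda/n)$. On the highest-weight vector of $\mathcal V_\lambda$, the operator $(\sigma_\lambda^s)^{\otimes n}$ has eigenvalue $e^{-snH(\lambda/n)}$. Schur's lemma gives

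$$
v_\lambda\int(U\sigma_\lambda^sU^\dagger)^{\otimes n}dU\ \ge\ e^{-snH(\lambda/n)}\Pi_\lambda\ \ge\ g^{-s}f_\lambda^{-s}\Pi_\lambda .
$$

Sum over $\lambda$ and normalize the weights $v_\lambda$. ∎

### A.3. Quotient decoder

For $A\ge0$ and $B>0$, let

$$
\frac AB=\int_0^\infty(B+t)^{-1}A(B+t)^{-1}dt.
$$

This is a positive linear function of $A$, and it equals $AB^{-1}$ when the operators commute. Lemma 3 of Ref. [12] states that

$$
\frac A{A+B}\le\frac AB . \tag{A2}
$$

The quotient decoder with scores $S_m>0$ is $\Lambda_m=\dfrac{S_m}{\sum_{m'}S_{m'}}$.

## B. Converse at every rate (Proof of Theorem 1)

### B.1. A two-register inequality

**Lemma B.1.** *Let $\sigma$ be a finite-dimensional state. Let $X_1,\dots,X_{2K}$ each commute with $\sigma$ and satisfy $0\le X_m\le I$ and $\operatorname{Tr}\sigma X_m=p$. For operators $\Lambda_m\ge0$ on two registers with $\sum_m\Lambda_m\le I$, put*

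$$
\mathcal E_1=\sum_{m\le K}\operatorname{Tr}(\sigma X_m\otimes\sigma)(I-\Lambda_m),\qquad
\mathcal E_2=\sum_{m>K}\operatorname{Tr}(\sigma\otimes\sigma X_m)(I-\Lambda_m).
$$

*Then*

$$
\mathcal E_1+\mathcal E_2\ge\frac{(Kp)^2}{2+Kp}\ge\frac{Kp}{3}\min\{1,Kp\}.
$$

The $X_m$ need not commute with one another.

*Proof.* Let $B=\sum_{m>K}X_m$, $Y=h(B)$ and $y=\operatorname{Tr}\sigma Y$. Then

$$
Y\le I,\qquad Y\le B,\qquad X_m\le2h(X_m)\le2Y\quad(m>K).
$$

All these operators commute with $\sigma$, so multiplication by $\sigma$ preserves the inequalities. The last one gives

$$
Kp-\mathcal E_2=\sum_{m>K}\operatorname{Tr}(\sigma\otimes\sigma X_m)\Lambda_m\le2y. \tag{B1}
$$

For $m\le K$, the positive operator $\sigma X_m\otimes\sigma Y$ has trace $py$. It is dominated both by $\sigma X_m\otimes\sigma$ and by $\sigma\otimes\sigma B$. Pair the first bound with $I-\Lambda_m$ and the second with $\Lambda_m$, and sum over $m\le K$. This gives

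$$
Kpy\le\mathcal E_1+\sum_{m'>K}\operatorname{Tr}\Big[(\sigma\otimes\sigma X_{m'})\sum_{m\le K}\Lambda_m\Big]\le\mathcal E_1+\mathcal E_2, \tag{B2}
$$

because $\sum_{m\le K}\Lambda_m\le I-\Lambda_{m'}$. Equations (B1) and (B2) imply $Kp(Kp-\mathcal E_2)\le2(\mathcal E_1+\mathcal E_2)$, and the claim follows. ∎

### B.2. Converse for a fixed noise state

Let $W$ be a channel on $\mathbb C^d$, and let $\sigma>0$ be a state on the same space. In an eigenbasis of $\sigma$, let $U_\theta=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})$. Define

$$
W^{1,\theta}:x\mapsto U_\theta\rho_xU_\theta^\dagger\otimes\sigma,\qquad 
W^{2,\theta}:x\mapsto\sigma\otimes U_\theta\rho_xU_\theta^\dagger, \tag{B3}
$$

and

$$
E_\sigma(R,P,W)=\max_{0\le s\le1}\big(F(s,\sigma)-sR\big).
$$

Integrals over $\theta$ use the uniform probability measure on the torus.

**Proposition B.2.** *Consider codes for two registers, along any sequence of blocklengths tending to infinity, with $n^{-1}\log M_n\to R>0$. Suppose that at least $M_n(n+1)^{-k}$ codewords have a common type $P_n$, and $P_n\to P$. Then*

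$$
\limsup_n-\frac1n\log\int\big[P_e^n(W^{1,\theta})+P_e^n(W^{2,\theta})\big]d\theta\le E_\sigma(R,P,W).
$$

*Moreover, $\inf_{\sigma>0}E_\sigma(R,P,W)=E_r(R,P,W)$.*

*Proof.* Averaging over $U_\theta^{\otimes n}$ is the pinching $\mathcal P$ onto the $\nu\le(n+1)^d$ type subspaces of the eigenbasis. The state $\sigma_n=\sigma^{\otimes n}$ is a scalar on each of them. For a word of type $P_n$, let

$$
L=\sigma_n^{-1}\mathcal P(\rho_{x^n}),\qquad\psi_n(\alpha)=\frac1n\log\operatorname{Tr}\sigma_nL^\alpha .
$$

The operator $L$ is positive and commutes with $\sigma_n$. Its spectral distribution under $\sigma_n$ depends only on the type of the word.

We first find the limit of $\psi_n$ by the usual pinching argument [1, 17]. Fix $\alpha\in(0,1)$ and put $s=(1-\alpha)/\alpha$. With $G=\sigma_n^{s/2}\rho_{x^n}\sigma_n^{s/2}$, we have $\operatorname{Tr}\sigma_nL^\alpha=\operatorname{Tr}\mathcal P(G)^\alpha$. The pinching is an average of $\nu$ unitary conjugations. Concavity and subadditivity of $\operatorname{Tr}(\cdot)^\alpha$ therefore give

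$$
\operatorname{Tr}G^\alpha\le\operatorname{Tr}\mathcal P(G)^\alpha\le\nu^{1-\alpha}\operatorname{Tr}G^\alpha .
$$

It follows that

$$
\psi_n(\alpha)\to\psi(\alpha)=\sum_xP(x)\log\operatorname{Tr}\big(\rho_x^{1/2}\sigma^{(1-\alpha)/\alpha}\rho_x^{1/2}\big)^\alpha .
$$

Each operator in parentheses is positive definite on the support of $\rho_x$, so $\psi$ is smooth on $(0,1]$. It is convex, being a limit of convex functions. Thus

$$
F(s):=F(s,\sigma)=-(1+s)\,\psi\big(1/(1+s)\big)
$$

is smooth and concave on $[0,\infty)$, with $F(0)=0$. For $a=\psi'(\alpha)$, differentiation gives

$$
F'(s)=\alpha a-\psi(\alpha),\qquad F'(s)-a=F(s)-sF'(s). \tag{B4}
$$

Next, tilt the spectral distribution of $L$ under $\sigma_n$ by the weight $L^\alpha$. Under the tilted probability measure, the normalized log-moment function of $\log L$ is $\psi_n(\alpha+t)-\psi_n(\alpha)$. Near $t=0$, this converges to a function whose derivative at zero is $a$. The Chernoff bound shows that $n^{-1}\log L\to a$ in probability.

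Fix $\delta>0$, and let $X$ be the spectral projector of $L$ for $[e^{n(a-\delta)},e^{n(a+\delta)}]$. Undoing the tilt gives

$$
p:=\operatorname{Tr}\sigma_nX\ge e^{n[\psi(\alpha)-\alpha(a+\delta)-o(1)]}\ge e^{-n[F'(s)+\delta+o(1)]}. \tag{B5}
$$

Also, $\mathcal P(\rho_{x^n})\ge\ell\,\sigma_nX$ with $\ell=e^{n(a-\delta)}$.

Choose $2K$ codewords of type $P_n$, with $K=\lfloor M_n(n+1)^{-k}/2\rfloor=e^{nR+o(n)}$. Their projectors $X_m$ all have the same $p$. The phase-averaged outputs of the two channels are $\mathcal P(\rho_{x^n(m)})\otimes\sigma_n$ and $\sigma_n\otimes\mathcal P(\rho_{x^n(m)})$. Lemma B.1 yields

$$
\int\big[P_e^n(W^{1,\theta})+P_e^n(W^{2,\theta})\big]d\theta\ge\frac{K}{3M_n}\,\ell p\,\min\{1,Kp\}.
$$

Insert Eqs. (B4) and (B5), and let $\delta\to0$. The exponent in the proposition is at most

$$
F(s)-sF'(s)+\max\{F'(s)-R,0\}. \tag{B6}
$$

This holds for every $s>0$, and by continuity also for $s=0$.

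Let $s$ maximize $F(s)-sR$ on $[0,1]$. If $s=0$, then $F'(0)\le R$. If $0<s<1$, then $F'(s)=R$. If $s=1$, then $F'(1)\ge R$. In each case Eq. (B6) equals $F(s)-sR$, which proves the first claim.

Finally, $F(s,\sigma)-sR$ is continuous and concave in $s\in[0,1]$. By Lemma A.1, it is continuous and convex in $\sigma>0$. Since $[0,1]$ is compact, Sion's minimax theorem exchanges the two optimizations. The remark after Lemma A.1 identifies the result with $E_r$. ∎

### B.3. From averaged phases to a fixed channel

The next lemma adapts the subharmonicity argument of Ref. [1, Lemma 4] to several phases.

**Lemma B.3.** *Let $q_n(\theta)\in[0,1]$ be trigonometric polynomials in $d$ variables, of degree at most $n$ in each. Let $\gamma\ge0$. Suppose that each $\theta$ satisfies $q_n(\theta)\le e^{-n\gamma}$ for all sufficiently large $n$. Then*

$$
\liminf_n-\frac1n\log\int q_n\,d\theta\ge\gamma .
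$$

*Proof.* By dominated convergence, the measure $b_n$ of $\{q_n>e^{-n\gamma}\}$ tends to zero. Let $G_n$ be the polynomial equal to $(z_1\cdots z_d)^nq_n(\theta)$ at $z_j=e^{i\theta_j}$.

Fix $0<r<1$. At a point with all $|z_j|=r$, the Poisson kernel of the polydisc is a probability density bounded by $C=((1+r)/(1-r))^d$. The function $\log|G_n|$ is subharmonic in each variable and nonpositive on the unit torus. Hence

$$
\log|G_n(z)|\le-n\gamma(1-Cb_n).
$$

The integral of $q_n$ is the coefficient of $(z_1\cdots z_d)^n$ in $G_n$. Cauchy's estimate bounds it by $r^{-nd}e^{-n\gamma(1-Cb_n)}$. Let $n\to\infty$ and then $r\to1$. ∎

*Proof of Theorem 1.* Let $P_n$ be a most frequent type in the $n$th codebook. It accounts for a fraction at least $(n+1)^{-k}$ of the codewords. Choose a subsequence on which $P_n\to P$. This choice depends only on $\mathcal C$.

Fix $W$ and $0<\eta<1$. Spectral truncation gives finite-rank states $\hat\rho_x$ with $(1-\eta)\hat\rho_x\le\rho_x$, and hence $\|\hat\rho_x-\rho_x\|_1\le2\eta$. They define a channel $\hat W$ on a finite-dimensional subspace. By Proposition B.2, there is a positive definite state $\sigma$ on this subspace with

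$$
E_\sigma(R,P,\hat W)\le E_r(R,P,\hat W)+\eta .
$$

Extend $U_\theta$ by the identity, and identify $\mathcal H\otimes\mathcal H$ with $\mathcal H$ by a fixed unitary. Equation (B3), applied to $W$, then defines channels of the form stated in the theorem. Put

$$
q_n(\theta)=\tfrac12\big[P_e^n(W^{1,\theta})+P_e^n(W^{2,\theta})\big].
$$

This is a trigonometric polynomial of degree at most $n$ in each phase. It is at least $(1-\eta)^n$ times the corresponding quantity for $\hat W$. Apply Proposition B.2 to $\hat W$ along the subsequence, with the decoder compressed to the finite-dimensional subspace. We obtain

$$
\liminf_n-\frac1n\log\int q_n\,d\theta\le E_r(R,P,\hat W)+\eta-\log(1-\eta). \tag{B7}
$$

Every $\gamma\ge0$ strictly below $\inf_{i,\theta}e(\mathcal C,W^{i,\theta})$ satisfies the hypothesis of Lemma B.3. This infimum is therefore bounded by the right side of Eq. (B7). Let $\eta\to0$ and use Lemma A.2. ∎

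## C. Proof of Theorem 2

### C.1. An operator random-coding bound

The following is an operator form of the argument in Ref. [12].

**Lemma C.1.** *Draw $M$ codewords independently from a distribution under which the scores $S_x>0$ satisfy $\mathbb ES_x\le I$. Conditional on the $m$th codeword being $x$, the quotient decoder satisfies*

$$
\mathbb E[I-\Lambda_m\mid x]\le2(I+S_x/M)^{-1}.
$$

*Proof.* Let $B$ be the sum of the other scores. Equation (A2) gives $I-\Lambda_m\le\frac B{S_x}$. Since $0\le I-\Lambda_m\le I$,

$$
I-\Lambda_m\le2h(I-\Lambda_m)\le2h\Big(\frac B{S_x}\Big).
$$

Now use $\mathbb EB\le MI$ and the operator concavity and monotonicity of $h$. They bound the expectation by $2h(MS_x^{-1})$, which is the claimed operator. ∎

### C.2. Construction of the code

**Proposition C.2.** *Let $P$ be an $n$-type and $g=(n+d)^{d^2}$. For every $M$, there are $M$ codewords of type $P$ and a unitary-invariant decoder on $(\mathbb C^d)^{\otimes n}$ such that*

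$$
P_e^n(W)\le2g^{2k+2}M^se^{-nE_0(s,P,W)}
$$

*for every channel $W$ on $\mathbb C^d$ and every $s\in[0,1]$.*

*Proof.* For a word $u$ of type $P$, let $\omega_u=\bigotimes_x\omega_{nP(x)}$, where the factor labeled $x$ acts on the positions containing $x$. This operator commutes with $\omega_n$ and has trace at most $g^k$. Define

$$
S_u=g^{-k}\,\omega_u\,\omega_n^{-1}.
$$

For uniform $u$, the operator $\mathbb E\omega_u$ is permutation-invariant, so Lemma A.3 gives $\mathbb ES_u\le I$. Draw the codewords independently and uniformly from the type class, and use the quotient decoder. It is unitary-invariant because its scores are.

We next select one codebook for all channels. Fix a word $u$ of type $P$. For each $m$, average the conjugates of $I-\Lambda_m$ over all permutations taking the $m$th codeword to $u$. Let $\Gamma$ be the mean of these $M$ operators. Then $P_e^n(W)=\operatorname{Tr}\rho_u\Gamma$ for every $W$. The scores are permutation-covariant, so Lemma C.1 gives

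$$
\mathbb E\Gamma\le C:=2(I+S_u/M)^{-1}.
$$

The positive operator $A=C^{-1/2}\Gamma C^{-1/2}$ commutes with the stabilizer of $u$. Applying Schur–Weyl duality to each letter's positions, we write $A=\bigoplus_\mu A_\mu\otimes I$. Thus

$$
\|A\|\le\sum_\mu\operatorname{Tr}A_\mu=\operatorname{Tr}\omega_uA .
$$

The expectation of the right side is at most $g^k$. Some codebook therefore has $\Gamma\le g^kC$, and this condition does not involve $W$.

The claim is trivial for $s=0$, so let $s\in(0,1]$. Using $(1+t)^{-1}\le t^{-s}$ and then Lemma A.3, we get

$$
P_e^n(W)\le2g^{2k}M^s\operatorname{Tr}\rho_u\omega_u^{-s}\omega_n^s
\le2g^{2k+2}M^s\sup_\sigma\operatorname{Tr}\rho_u\omega_u^{-s}(\sigma^s)^{\otimes n}.
$$

The second step is valid because $\rho_u$ and $\omega_u$ commute, so that $\rho_u\omega_u^{-s}\ge0$.

The last trace factors over the letters. Write $\sigma^{s/2}\rho_x\sigma^{s/2}=Q_s(\rho_x,\sigma)\,\kappa^{1+s}$ for a state $\kappa$, and put $l=nP(x)$. The factor for $x$ is

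$$
Q_s(\rho_x,\sigma)^l\,\operatorname{Tr}(\kappa^{\otimes l})^{1+s}\omega_l^{-s}\le Q_s(\rho_x,\sigma)^l,
$$

because $\kappa^{\otimes l}\le\omega_l$ and these operators commute. Multiplying the factors proves the claim. ∎

*Proof of Theorem 2.* Choose $n$-types $P_n\to P$, and set $M_n=\lceil e^{nR}\rceil$ and $d_n=\lfloor n^{1/3}\rfloor$. The receiver applies $T_{d_n}$ to each output and then uses the code of Proposition C.2. Since $\log g=o(n)$,

$$
P_e^n(W)\le\exp\big[-nE_r(R,P_n,T_{d_n}W)+o(n)\big].
$$

Lemma A.2 completes the proof. ∎

## D. Proof of Theorem 4

Let $W$ act on $\mathbb C^d$. All the channels in Eq. (B3) are unitary rotations of $W\otimes\sigma$, so an invariant decoder has the same error on each. Propositions B.2 and C.2, together with Lemma A.2, give

$$
E_r(R,P,W)\le E_{\rm inv}(R,P,W\otimes\sigma)\le E_\sigma(R,P,W) \tag{D1}
$$

for every state $\sigma>0$ on $\mathbb C^d$. The lower bound holds for any finite-dimensional background. For the upper bound, we find an approximate copy of $\sigma$ inside $\tau^{\otimes j}$. This is an elementary version of the absorption property of infinite tensor products [18].

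Fix $0<\eta<1$. By Proposition B.2 and continuity, choose $\sigma>0$ with $E_\sigma\le E_r+\eta$ whose eigenvalues $\sigma_i$ are distinct and have ratios in the given dense group. Write $\sigma_i/\sigma_1=a_i/b_i$, where $a_i$ and $b_i$ are products of equally many nonzero eigenvalues of $\tau$.

The numbers $a_i\prod_{l\ne i}b_l$ are then products of a common number $q$ of such eigenvalues. They are distinct and equal $c\sigma_i$ for one $c>0$. Hence $\tau^{\otimes q}$ is unitarily equivalent to $c\sigma\oplus\tau_0$, where $\tau_0\ge0$ has trace $1-c$.

Decompose $t$ such blocks according to the first block that lies in the summand $c\sigma$. This exhibits the direct summand

$$
\bigoplus_{i=1}^t\tau_0^{\otimes(i-1)}\otimes c\sigma\otimes\tau^{\otimes q(t-i)}
$$

of $\tau^{\otimes qt}$. After reordering factors, it has $\sigma$ as a tensor factor, and its trace is $1-(1-c)^t$. For all large $j$, there are therefore a state $\tau'$ and an isometry $V$ with

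$$
\tau^{\otimes j}\ge(1-\eta)V(\sigma\otimes\tau')V^\dagger .
$$

The phase rotations and the swap in Eq. (B3) act on the range of $I\otimes V$. Extend them by the identity to the whole output space of $W\otimes\tau^{\otimes j}$. They leave the error of an invariant decoder unchanged.

That error is consequently at least $(1-\eta)^nP_e^n(W^{i,\theta})$ for every $i$ and $\theta$. Here the decoder for $W^{i,\theta}$ appends $\tau'$ to each output, applies $I\otimes V$, and runs the given decoder. Proposition B.2 yields

$$
E_{\rm inv}(R,P,W\otimes\tau^{\otimes j})\le E_r(R,P,W)+\eta-\log(1-\eta)
$$

for all large $j$. Since $\eta$ is arbitrary, the theorem follows. ∎

## E. Proof of Theorem 5

Write $\varepsilon=\varepsilon(M,W)$. Every feasible pair $(P,S)$ has $\sum_xP(x)\operatorname{Tr}\rho_xS_x\le d$. Jensen's inequality gives

$$
\varepsilon\ge\frac M{M+d}\ge\frac1d .
$$

### E.1. Achievability

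Choose a feasible pair with value at most $3\varepsilon/2$. Let $\Psi_i$ recover $W$ from the $i$th channel, and use the scores

$$
\bar S_x=\frac1N\sum_i\Psi_i^\dagger(S_x).
$$

They are positive definite and satisfy $\sum_xP(x)\bar S_x\le I$. Choi's inequality states that $\Phi(A)^{-1}\le\Phi(A^{-1})$ for unital positive $\Phi$ and $A>0$. It gives

$$
(I+\bar S_x/M)^{-1}\le N\big(I+\Psi_i^\dagger(S_x)/M\big)^{-1}\le N\,\Psi_i^\dagger\big((I+S_x/M)^{-1}\big).
$$

By Lemma C.1, the expected error on each channel is at most $3N\varepsilon$. For some codebook, the sum of the $N$ errors is therefore at most $3N^2\varepsilon$. ∎

### E.2. Converse

*Choice of the noise state.* Consider the pairs $(t,T)$ such that

$$
t\ge\sum_xP(x)\operatorname{Tr}\rho_x(I+S_x/M)^{-1},\qquad T\ge\sum_xP(x)S_x
$$

for some finitely supported $P$ and some $S_x>0$. This set is convex, by operator convexity of the inverse. It is upward closed and does not contain $(\varepsilon/2,I)$.

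A separating hyperplane gives $a\ge0$ and $Z\ge0$, not both zero, such that $at+\operatorname{Tr}ZT\ge a\varepsilon/2+\operatorname{Tr}Z$ on the set. Since $T$ can be arbitrarily small, $a>0$. Normalize $a=1$. For every $x$, and by continuity every $S\ge0$,

$$
\operatorname{Tr}\rho_x(I+S/M)^{-1}+\operatorname{Tr}ZS\ge z:=\frac\varepsilon2+\operatorname{Tr}Z. \tag{E1}
$$

The operator $Z/z+I/d$ has trace at most two. Round each eigenvalue up to the nearest number $2^i/d$ with integer $i\ge0$, and normalize the result to a state $\sigma$. Then

$$
Z\le4z\sigma,\qquad\sigma\ge\frac I{4d}.
$$

The state $\sigma$ has $\nu\le\lceil\log_2d\rceil+2\le J/2$ distinct eigenvalues. Its pinching $\mathcal P$ is an average over $\nu$ unitaries. Use these in place of $U_\theta$ in Eq. (B3). This defines at most $J$ channels equivalent to $W$.

*Choice of a spectral interval.* Let $L_x=\sigma^{-1}\mathcal P(\rho_x)$, so that $0\le L_x\le4dI$. For $0\le j<J$, put

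$$
\ell_j=\frac{2^j}{8d},\qquad X_{x,j}=\mathbf 1\{\ell_j\le L_x<2\ell_j\},\qquad p_{x,j}=\operatorname{Tr}\sigma X_{x,j}.
$$

These intervals cover $[\ell_0,4d]$. In Eq. (E1), take $S=\sum_jX_{x,j}/(16Jp_{x,j})$, omitting zero projectors. This operator commutes with $\sigma$, so $\rho_x$ may be replaced by $\sigma L_x$.

We have $\operatorname{Tr}ZS\le z/4$. The part of the spectrum below $\ell_0$ contributes at most $\ell_0\le z/4$. Therefore

$$
\frac z2\le\sum_j2\ell_jp_{x,j}\min\{1,16JMp_{x,j}\}.
$$

Since $z\ge\varepsilon/2$, each input $x$ has an index $j$ with

$$
\ell_jp_{x,j}\min\{1,Mp_{x,j}\}\ge\frac{\varepsilon}{128J^2}. \tag{E2}
$$

*Application to a code.* At least $M/J$ codewords share an index $j$ in Eq. (E2). Keep $2K$ of them, where $K=\lfloor M/(2J)\rfloor\ge M/(4J)$. Let $p$ be the smallest of their values $p_{x,j}$.

Apply Lemma B.1 to the operators $(p/p_{x,j})X_{x,j}$, using $\mathcal P(\rho_x)\ge\ell_j\sigma X_{x,j}$. Average the error over the $\nu$ unitaries for each of the two register orders. The two averages sum to at least

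$$
\frac{\ell_jKp}{3M}\min\{1,Kp\}\ge\frac{\ell_jp\min\{1,Mp\}}{48J^2}\ge\frac{\varepsilon}{6144J^4}.
$$

One of the channels therefore has error at least $\varepsilon/(12288J^4)\ge2^{-14}J^{-4}\varepsilon$. ∎
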